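# Instability criteria for Tseng-type self-adaptive and multi-stage projection algorithms at the bottleneck equilibrium

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study projection-type algorithms for dynamic user equilibria at a single point-queue bottleneck with a convex schedule penalty. Let $\Gamma$ be the ratio of the first to the last equilibrium departure rate. If $\Gamma\ge e^{\pi/2}$, as it is for the usual empirical values, then the equilibrium is Lyapunov unstable for the relaxed self-adaptive Tseng algorithm, whatever its parameters. We also consider stationary memoryless schemes built from projected steps and averaging. For every $m$, one explicit convex penalty makes all such schemes with at most $m$ evaluations of the delay operator per iteration unstable, for all choices of their coefficients.

*2010 Mathematics Subject Classification.* 47J25, 65K10, 90B20.

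*Key words and phrases.* Variational inequality, dynamic user equilibrium, bottleneck model, Tseng-type algorithm, instability.

## 1. INTRODUCTION

Let $H=L^2[t_0,t_1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Lambda\subset H$ be the set of feasible departure rates on a road and $\Psi$ its effective delay operator. A dynamic user equilibrium is a solution of the following problem ([6]):

$$\text{find } h^*\in\Lambda \text{ such that } \langle\Psi(h^*),h-h^*\rangle\ge0,\quad\forall h\in\Lambda.\tag{1.1}$$

The basic solver for (1.1), used for instance in [8], is

$$u_{n+1}=proj_\Lambda[u_n-\tau\Psi(u_n)].\tag{1.2}$$

A second evaluation of $\Psi$ leads to Korpelevich's extragradient algorithm [12],

$$w_n=proj_\Lambda[u_n-\tau\Psi(u_n)],\qquad u_{n+1}=proj_\Lambda[u_n-\tau\Psi(w_n)].\tag{1.3}$$

Yao, Shahzad and Yao [20] proposed for (1.1) a relaxed form of Tseng's algorithm [18],

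$$w_n=proj_\Lambda[u_n-\tau_n\Psi(u_n)],\qquad u_{n+1}=(1-\alpha)u_n+\alpha w_n+\alpha\tau_n[\Psi(u_n)-\Psi(w_n)],\tag{1.4}$$

with self-adaptive stepsizes. Their analysis, like that of [17], assumes that $\Psi$ is pseudomonotone. They close by observing that the two evaluations of $\Psi$ dominate the cost of an iteration.

The simplest physical delay operator is that of Vickrey's bottleneck [19], and it is not monotone [13]. Iryo [10] and, for heterogeneous travellers, Bar-Gera, Boyles and Ravner [3] proved instability for classes of day-to-day adjustment processes. Guo, Yang and Huang [7] questioned whether the usual solvers reach the equilibrium, and Jin [11] designed a stable process that exploits the structure of the queue.

These works do not determine the behaviour of (1.3) and (1.4) for all stepsizes. Indeed, extrapolation with sufficiently long steps can overcome a lack of monotonicity ([4, 16]), and additional extrapolation stages tolerate more of it ([5]). This suggests two questions. Can the parameters of (1.4) be tuned so that the bottleneck equilibrium is stable? Is some fixed number of evaluations of $\Psi$ per iteration always enough?

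Our answers depend on the ratio $\Gamma$ of the first to the last equilibrium departure rate. For every admissible convex penalty with $\Gamma\ge e^{\pi/2}\approx4.81$, no tuning of the algorithm of [20] is stable (Theorem 3.1). For an explicit family of penalties, every stable stationary memoryless scheme made of projected steps and averaging needs more than $1+(\log\Gamma)/(4\pi)$ evaluations per iteration (Theorem 3.2). Both theorems concern the nonlinear iterations in $H$.

Several of our tools are classical. We describe a scheme by a polynomial on the spectrum, as in [2], and pass from the spectrum to nonlinear instability by invariant cones, as in [9]. The comparison of an entire function with its reflection comes from Hermite–Biehler theory [14]. Our use of Bernstein's inequality follows the construction of positive quadrature rules in [15].

## 2. PRELIMINARIES

Choose units in which the capacity and the demand equal $1$, and drop the constant free-flow time. Then $\Lambda=\{h\in H:h\ge0,\ \int h=1\}$. The queue and the effective delay are

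$$q_h(t)=\max_{t_0\le r\le t}\int_r^t(h-1),\qquad\Psi(t,h)=q_h(t)+S(t+q_h(t)).\tag{2.5}$$

These formulas define $\Psi$ on all of $H$. We impose the following assumption on the schedule penalty $S$.

**(A)** $S:\mathbb R\to\mathbb R$ is convex, its slopes lie in a compact subset of $(-1,\infty)$, $S(0)=S(1)=v>\min_{[0,1]}S$, and $t_0<0$, $t_1>1$.

The equality $S(0)=S(1)$ places the rush hour at $\Omega=[0,1]$. Put $\Phi(a)=a+S(a)$ and $a(t)=\Phi^{-1}(t+v)$ for $t\in\Omega$. Then $a$ is increasing and concave, $a(0)=0$, $a(1)=1$, and $a(t)>t$ on $(0,1)$. Let $h^*=a'$ on $\Omega$ and $h^*=0$ elsewhere. We have $\Psi(h^*)=\max\{v,S\}$, so $h^*$ solves (1.1). It is the classical equilibrium.

We use the following notation.

- $h_0=h^*(0+)$, $h_1=h^*(1-)>0$ and $\Gamma=h_0/h_1>1$.
- $c=1/h^*=\Phi'\circ a$ a.e. on $\Omega$, and $\bar c=\int_0^1c$. The function $c$ is nondecreasing.
- $Bx(t)=c(t)\int_0^tx$ for $t\in\Omega$, and $Bx(t)=0$ otherwise. This is a compact Volterra operator.
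- $\chi$ is the indicator of $\Omega$, $H_0=L^2(\Omega)$, $Jx=\langle\chi,x\rangle\chi$ and $\Pi x=\chi x-Jx$.

Bounded functions are identified with multiplication operators. If $0\le\theta_j\le1$, $\theta_j\to\theta$ in $L^1$ and $\mathcal K$ is compact, then

$$\|(\theta_j-\theta)\mathcal K\|+\|\mathcal K(\theta_j-\theta)\|\to0,\tag{2.6}$$

because $\theta_j-\theta$ is self-adjoint and tends to zero strongly.

We call $h^*$ *unstable* for an algorithm if there is $\epsilon_0>0$ with the following property: there are initial flows $u_0\ge0$, arbitrarily close to $h^*$ in $L^\infty$, such that $\|u_n-h^*\|>\epsilon_0$ for some $n$.

**Lemma 2.1** ([14]). *An entire function $E$ of exponential type with $E(0)=1$ has $O(r)$ zeros $\xi_k$ in $|\xi|\le r$, and $E(\xi)=e^{\gamma\xi}\prod_k(1-\xi/\xi_k)e^{\xi/\xi_k}$ for some $\gamma\in\mathbb C$.*

**Lemma 2.2** ([21]). *A trigonometric polynomial $T$ of degree at most $k$ satisfies $\int_{-\pi}^\pi|T'|\le k\int_{-\pi}^\pi|T|$.*

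**Lemma 2.3.** *$\Psi$ is $\kappa$-Lipschitz on $H$ for some $\kappa>0$, and*
$$\|\Psi(h)-\Psi(k)-B(h-k)\|=o(\|h-k\|)\quad\text{as }h,k\to h^*.$$

*Proof.* Let $r_h(t)$ be a maximizer in (2.5). Then
$$\int_{r_k(t)}^t(h-k)\le q_h(t)-q_k(t)\le\int_{r_h(t)}^t(h-k).$$
Since $\Psi(t,h)=\Phi(t+q_h(t))-t$, this gives Lipschitz continuity.

For $h^*$ the maximizer is unique when $t\ne0,1$. It is $r^*(t)=0$ on $(0,1)$ and $r^*(t)=t$ outside $\Omega$. Hence $r_h(t),r_k(t)\to r^*(t)$ as $h,k\to h^*$, and
$$\Big|q_h(t)-q_k(t)-\int_{r^*(t)}^t(h-k)\Big|\le\max\{|r_h(t)-r^*(t)|,|r_k(t)-r^*(t)|\}^{1/2}\|h-k\|.$$
Finally, $\Psi(h)-\Psi(k)=\tilde c\,(q_h-q_k)$, where $\tilde c$ is a bounded difference quotient of $\Phi$. By convexity, $\tilde c\to c$ a.e. on $\Omega$. Dominated convergence finishes the proof. □

**Lemma 2.4.** (i) *Let $z_\tau=h^*-\tau\Psi(h^*)$, with $\tau$ in a compact subset of $(0,\infty)$. For $z,z'$ near $z_\tau$ there is a function $0\le\theta\le1$ such that*
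$$proj_\Lambda[z]-proj_\Lambda[z']=\Pi_\theta(z-z'),\qquad\Pi_\theta y:=\theta y-\frac{\langle\theta,y\rangle}{\int\theta}\,\theta.$$
*Moreover, $\|\theta-\chi\|_{L^1}\to0$ as $z,z'\to z_\tau$, uniformly in $\tau$.*

(ii) *If $w_\tau=proj_\Lambda[u-\tau g]$ with $u,g\in H$, then $\|w_{\tau'}-w_\tau\|\le|1-\tau'/\tau|\,\|u-w_\tau\|$ for all $\tau,\tau'>0$.*

*Proof.* (i) We have $proj_\Lambda[z]=(z+\lambda(z))_+$, where the number $\lambda(z)$ is determined by the demand constraint and is continuous in $z$. The function $z_\tau+\lambda(z_\tau)=z_\tau+\tau v$ is positive on $\Omega$ and negative outside $\Omega$.

Let $\theta$ be the slope of $(\cdot)_+$ between $z+\lambda(z)$ and $z'+\lambda(z')$. Then $\theta\to\chi$ in measure. This remains true along sequences with $\tau_j\to\tau>0$, which gives uniformity. The difference of the projections equals $\theta(z-z'+\lambda(z)-\lambda(z'))$ and has integral zero. This yields the formula.

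(ii) Note that $w_\tau=proj_\Lambda[w_\tau+\frac{\tau'}\tau(u-\tau g-w_\tau)]$, and use nonexpansiveness. □

In general $\Pi_\theta$ does not tend to $\Pi$ in operator norm. The next lemma allows for this.

**Lemma 2.5.** *Let $L=\theta+\mathcal K$, with $0\le\theta\le1$ and $\mathcal K$ compact. Suppose that a circle $|\mu|=r>1$ misses the spectrum of $L$, and that the Riesz projection $Q$ of the spectrum outside it is nonzero. Then there is $\varrho>0$ with the following property. For every $\nu\in(0,1]$ there is $\eta>0$ such that each sequence satisfying $\|Qd_0\|>\nu\|(I-Q)d_0\|$ and*
$$\|d_{n+1}-(\theta_n+\mathcal K)d_n\|\le\varrho\nu\|d_n\|,\qquad0\le\theta_n\le1,\qquad\|\theta_n-\theta\|_{L^1}\le\eta$$
*is unbounded.*

*Proof.* The essential spectrum of $L$ lies in $[0,1]$, so $Q$ has finite rank. By the spectral radius formula, there are $N$, $A$ and $b$ with $A\ge b+4\|I-Q\|+4$ such that
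$$\|L^Nx\|\ge A\|x\|\ \text{ on }\operatorname{ran}Q,\qquad\|L^Nx\|\le b\|x\|\ \text{ on }\ker Q.$$

Write $d_{n+1}=(\theta_n+\mathcal K+E_n)d_n$ with $\|E_n\|\le\varrho\nu\le1$. A product $W$ of $N$ consecutive operators of this form equals $L^N+\Delta+E$, where $\Delta=\prod\theta_n-\theta^N$ and $\|\Delta\|\le1$. By (2.6),
$$\|E\|\le C_N\varrho\nu+\omega(\eta),\qquad\|Q\Delta\|\le\omega(\eta),$$
with $\omega(\eta)\to0$ as $\eta\to0$. Choose $\varrho$, independently of $\nu$, and then $\eta$, so that $\|E\|\le1$ and $\|Q(\Delta+E)\|\le\nu$.

If $\|Qx\|\ge\nu\|(I-Q)x\|$, then $\|x\|\le2\|Qx\|/\nu$. Therefore
$$\|QWx\|\ge(A-2)\|Qx\|,\qquad\nu\|(I-Q)Wx\|\le(b+4\|I-Q\|)\|Qx\|.$$
Thus $W$ preserves this cone, and $\|Qd_{jN}\|\ge2^j\|Qd_0\|$. □

## 3. MAIN RESULTS

We begin with [20, Algorithm 4.1]. Let $\alpha\in(0,1]$ and $\delta\in(0,1)$.

**Algorithm 3.1.** Initialization: choose $u_0\in H$ and $\tau_0>0$, and put $n=0$.

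Step 1. Obtain $w_n$ and $u_{n+1}$ from (1.4).

Step 2. Put $\tau_{n+1}=\tau_n$ if $\Psi(w_n)=\Psi(u_n)$. Otherwise put
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\delta\|w_n-u_n\|}{\|\Psi(w_n)-\Psi(u_n)\|}\Big\}.$$

Step 3. Increase $n$ by one and repeat.

**Remark 3.1.** As in [20], neither $u_0$ nor the later iterates have to lie in $\Lambda$.

We shall follow the residual $u_n-w_n$. Its linearized evolution is described by the operators
$$K_\tau=I-\tau B,\qquad N_\tau=I-\Pi K_\tau,\qquad L_\tau=I-\alpha N_\tau K_\tau.$$
They leave $H_0$ and $H_0^\perp$ invariant. On $H_0^\perp$ we have $L_\tau=(1-\alpha)I$. On $H_0$,

$$N_\tau=J+\tau\Pi B,\qquad N_\tau K_\tau=\tau BK_\tau+JK_\tau^2.\tag{3.7}$$

**Lemma 3.1.** *If $(1-\frac\alpha2)\bar c\,\tau<\log\Gamma$, then $L_\tau$ has infinitely many eigenvalues of modulus greater than $1$.*

*Proof.* We work in $H_0$. Since $BK_\tau$ is quasinilpotent, the function
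$$E(\xi)=1-\xi\int_0^1K_\tau^2(I-\xi\tau BK_\tau)^{-1}\chi$$
is entire, and $E(0)=1$. If $E(\xi)=0$, then by (3.7) the vector $(I-\xi\tau BK_\tau)^{-1}\chi$ is an eigenvector of $L_\tau$ with eigenvalue $1-\alpha/\xi$. Its modulus exceeds $1$ exactly when $\operatorname{Re}\xi<\alpha/2$.

Solving a linear differential equation gives
$$F(z):=\int_0^1(I-zB)^{-1}\chi=\int_0^1\exp\Big(z\int_t^1c\Big)dt.$$
Substitute $s=\int_0^tc$, so that $dt=h^*ds$, and integrate by parts. Regarding $h^*$ as a monotone function of $s$, we obtain

$$zF(z)=h_0e^{z\bar c}-h_1+\int_{(0,\bar c)}e^{z(\bar c-s)}\,dh^*(s).\tag{3.8}$$

For large $|\xi|$, let $w$ be the small root of $w(1-w)=1/\xi$. Then $1/w=\xi-1+O(1/|\xi|)$. Apply the identity
$$1-\frac{(1-b)^2}{(w-b)(1-w-b)}=\frac1{1-2w}\Big[\frac{w^2}{1-w-b}-\frac{(1-w)^2}{w-b}\Big]$$
to $b=\tau B$. It gives
$$E(\xi)=\frac1{1-2w}\Big[\frac{w^2}{1-w}F\Big(\frac\tau{1-w}\Big)-\frac{(1-w)^2}wF\Big(\frac\tau w\Big)\Big].$$
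Hence $E$ has exponential type. By (3.8), uniformly in $\operatorname{Im}\xi$,

$$E(\xi)\sim-\frac{h_0}\tau e^{\tau\bar c(\xi-1)}\quad(\operatorname{Re}\xi\to+\infty),\qquad E(\xi)\to\frac{h_1}\tau\quad(\operatorname{Re}\xi\to-\infty).\tag{3.9}$$

In particular, the zeros $\xi_k=\alpha/2+p_k+iy_k$ lie in a vertical strip, so $\sum|\operatorname{Re}\xi_k^{-1}|<\infty$. Lemma 2.1 now provides a real number $\gamma'$ such that, for large $x>0$,
$$\log\frac{|E(\alpha/2+x)|}{|E(\alpha/2-x)|}=\gamma'x+\Sigma(x),\qquad\Sigma(x)=\frac12\sum_k\log\frac{(x-p_k)^2+y_k^2}{(x+p_k)^2+y_k^2}.$$
The terms of $\Sigma(x)$ are $O(x/(x^2+y_k^2))$, uniformly in $k$. By the bound on the number of zeros, $\Sigma(x)$ stays bounded as $x\to\infty$. Comparison with (3.9) forces $\gamma'=\tau\bar c$ and
$$\lim_{x\to\infty}\Sigma(x)=\log\Gamma-\Big(1-\frac\alpha2\Big)\bar c\,\tau>0.$$
Each term of $\Sigma$ tends to zero, and the terms with $p_k\ge0$ are nonpositive. Hence infinitely many $p_k$ are negative. □

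**Theorem 3.1.** *Assume (A) and put $\tau_*=\min\{\tau_0,\delta/\|B\|\}$. If*

$$\Big(1-\frac\alpha2\Big)\bar c\,\tau_*<\log\Gamma,\tag{3.10}$$

*then $h^*$ is unstable for Algorithm 3.1. Condition (3.10) holds for all $\delta$ and $\tau_0$ when $\log\Gamma\ge\frac\pi4(2-\alpha)$. In particular, if $\Gamma\ge e^{\pi/2}$, then $h^*$ is unstable for all $\alpha\in(0,1]$, $\delta\in(0,1)$ and $\tau_0>0$.*

*Proof.* Test $B$ on the derivative of $\sin(\pi t/2)$. Since $c^2$ and $\sin^2(\pi t/2)$ are nondecreasing on $\Omega$, Chebyshev's integral inequality gives
$$\|B\|^2\ge\frac8{\pi^2}\int_0^1c^2\sin^2\frac{\pi t}2\,dt\ge\frac4{\pi^2}\int_0^1c^2\ge\frac4{\pi^2}\bar c^{\,2}.$$
Thus $\bar c\,\tau_*<\pi/2$, and the last two assertions follow from the first.

Assume (3.10). Write $L_{\tau_*}=\theta+\mathcal K$, where $\theta=1-\alpha+\alpha\chi$ and $\mathcal K$ is compact. By Lemma 3.1, we can choose the circle in Lemma 2.5 so that $Q$ has rank at least two on $H_0$. Put $d_n=u_n-w_n$.

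*The residual recursion.* Consider a run with $\|u_n-h^*\|\le\epsilon_0$ for all $n$. Then $\|w_n-h^*\|\le(1+\tau_0\kappa)\epsilon_0$, so $\{d_n\}$ is bounded. Below, $o(1)$ tends to zero with $\epsilon_0$, uniformly in $n$ and in the run.

Lemma 2.3 and Step 2 give $\tau_*-o(1)\le\tau_n\le\tau_1$ for $n\ge1$. They also give
$$u_{n+1}-u_n=-\alpha K_{\tau_n}d_n+o(1)\|d_n\|.$$
Let $\tilde d=u_{n+1}-proj_\Lambda[u_{n+1}-\tau_n\Psi(u_{n+1})]$. By Lemmas 2.3 and 2.4(i),
$$\tilde d=d_n-\alpha(I-\Pi_{\tilde\theta}K_{\tau_n})K_{\tau_n}d_n+o(1)\|d_n\|,\qquad\|\tilde\theta-\chi\|_{L^1}=o(1).$$
By Lemma 2.4(ii), $\|d_{n+1}-\tilde d\|\le|1-\tau_{n+1}/\tau_n|\,\|\tilde d\|$. Set $\theta_n=1-\alpha+\alpha\tilde\theta$ and use (2.6). For $n\ge1$ we arrive at

$$\|d_{n+1}-(\theta_n+\mathcal K)d_n\|\le\big(C|\tau_1-\tau_*|+o(1)\big)\|d_n\|,\qquad\|\theta_n-\theta\|_{L^1}=o(1).\tag{3.11}$$

Here $C$ depends only on the model and on $\alpha,\delta,\tau_0$.

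*The first iteration.* Let $u_0=h^*+\epsilon x$, where $x\in H_0$ is bounded. Then $u_0\ge0$ for small $\epsilon$. Put $d=N_{\tau_0}x$ and suppose that $Bd\ne0$. As $\epsilon\to0$, Lemmas 2.3 and 2.4 give
$$\frac{d_0}\epsilon\to d,\qquad\tau_1\to\hat\tau(d):=\min\Big\{\tau_0,\frac{\delta\|d\|}{\|Bd\|}\Big\},\qquad\frac{u_1-h^*}\epsilon\to x-\alpha K_{\tau_0}d.$$
By (3.7), $N_\tau=(J+\frac\tau{\tau_0}\Pi)N_{\tau_0}$ on $H_0$. Consequently,

$$\frac{d_1}\epsilon\to\hat d:=\Big(J+\frac{\hat\tau(d)}{\tau_0}\Pi\Big)L_{\tau_0}d.\tag{3.12}$$

The vectors $d$ obtainable in this way are dense in $H_0$. Indeed, $N_{\tau_0}^*y=0$ means that $Jy+\tau_0\int_t^1c\,\Pi y=0$ on $\Omega$. Differentiating gives $\Pi y=0$, and then $Jy=0$.

*Choice of the initial flow.* Put $G=(J+\frac{\tau_*}{\tau_0}\Pi)L_{\tau_0}$ on $H_0$. By (3.7), $L_{\tau_0}$ is an invertible operator plus one of rank one. So the range of $G$ has codimension at most one, and there is $\psi\in H_0$ with $QG\psi\ne0$.

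Let $\phi\in H_0$ be a unit vector with $\|B\phi\|=\|B\|$. For each small $s>0$, one of the vectors $\phi\pm s\psi$ satisfies
$$\|QG(\phi\pm s\psi)\|\ge s\|QG\psi\|.$$
Choose a bounded $x$ such that $d=N_{\tau_0}x$ is within $s^2$ of that vector. Since $\phi$ maximizes $\|Bd\|/\|d\|$, we have $\hat\tau(d)=\tau_*+O(s^2)$. Hence $\hat d=Gd+O(s^2)$. It follows that there is a constant $c'>0$ such that, for all small $s$,
$$\|Q\hat d\|>\nu\|(I-Q)\hat d\|\quad\text{with }\nu=c's.$$

Fix $s$ so small that $\nu\le1$ and $C|\hat\tau(d)-\tau_*|<\varrho\nu/2$. Take $\eta$ from Lemma 2.5. Then fix $\epsilon_0$ so that the two $o(1)$ terms in (3.11) are at most $\varrho\nu/2$ and $\eta$, respectively.

For every sufficiently small $\epsilon$, a run that stays within $\epsilon_0$ of $h^*$ would satisfy the hypotheses of Lemma 2.5 from $n=1$ on, by (3.11) and (3.12). Its residuals would be unbounded, which is impossible. Hence all these runs leave the $\epsilon_0$-ball. □

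**Remark 3.2.** For every penalty satisfying (A), condition (3.10) holds when $\tau_0$ is small. If $\langle\Psi(h),h-h^*\rangle\ge0$ held on $\Lambda$, the estimate [20, (3.18)] would make $\|u_n-h^*\|$ nonincreasing for $\tau_0\le\delta/\kappa$. Thus $\Psi$ is never pseudomonotone on $\Lambda$.

Under an additional restriction, instability implies generic failure of strong convergence.

**Corollary 3.1.** *Assume (A) and (3.10). Suppose that $\tau_0\le\delta/\kappa$ and $\alpha(1+\tau_0\kappa+\tau_0^2\kappa^2)<1$. Then the set of $u_0\in H$ for which Algorithm 3.1 converges strongly to $h^*$ is meagre in $H$.*

*Proof.* Here $\tau_n=\tau_0=\tau_*=:\tau$ for all $n$, so $u_{n+1}=T(u_n)$ for a Lipschitz map $T$. Let $y=u-u'$, and let $z$ be the difference of the corresponding projected points. Firm nonexpansiveness gives $\langle z,y\rangle\ge\|z\|^2-\tau\kappa\|z\|\|y\|$. Therefore
$$\begin{aligned}\langle Tu-Tu',y\rangle&\ge(1-\alpha-\alpha\tau\kappa)\|y\|^2+\alpha\big(\|z\|^2-2\tau\kappa\|z\|\|y\|\big)\\&\ge\big[1-\alpha(1+\tau\kappa+\tau^2\kappa^2)\big]\|y\|^2.\end{aligned}$$
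So $T$ is strongly monotone and Lipschitz, and hence a homeomorphism of $H$.

By Lemmas 2.3 and 2.4, the difference of two runs near $h^*$ satisfies the recursion in Lemma 2.5 for the operator $I-\alpha K_\tau N_\tau=K_\tau L_\tau K_\tau^{-1}$. Lemma 3.1 shows that this operator has a nonzero $Q$. Thus, for small $\epsilon_0$, two runs whose initial difference is a nonzero element of $\operatorname{ran}Q$ cannot both stay within $\epsilon_0$ of $h^*$.

The closed set $Z=\{u:\|T^nu-h^*\|\le\epsilon_0\text{ for all }n\ge0\}$ therefore has empty interior. Every initial point of a run converging to $h^*$ belongs to the meagre set $\bigcup_nT^{-n}Z$. □

We turn to the number of evaluations. In the next algorithm, all weights and coefficients are fixed in advance and are the same in every iteration.

**Algorithm 3.2.** Initialization: choose $u_0\in\Lambda$ and put $n=0$.

Step 1. Put $y_0=u_n$. For $j=1,\dots,\ell$, let $y_j$ be either a convex combination of earlier points or a projected step
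$$y_j=proj_\Lambda\Big[y_l-\sum_{i<j}a_{ji}\Psi(y_i)\Big],\qquad l<j,\quad a_{ji}\in\mathbb R,\quad\sum_{i<j}a_{ji}>0.$$

Step 2. Put $u_{n+1}=y_\ell$, increase $n$ by one and repeat.

We exclude the trivial case in which $y_\ell$ is formed from $y_0$ by averaging alone. The *number of evaluations* is the number of indices $i$ such that $a_{ji}\ne0$ for some $j$.

**Remark 3.3.** This class contains (1.2), (1.3), their under-relaxed and two-stepsize versions, and the proximal point algorithm with a fixed number of inner fixed-point iterations. A periodic sequence of such schemes is again such a scheme.

For $\vartheta\in(0,1)$, define $S_\vartheta$ on $[0,1]$ by
$$S_\vartheta\big(t+\vartheta t(1-t)\big)=\vartheta\big(t-\tfrac12\big)^2,\qquad0\le t\le1,$$
and continue it along its tangents at the endpoints. Its slope at $t+\vartheta t(1-t)$ is $(1+\vartheta(1-2t))^{-1}-1$, so $S_\vartheta$ is convex and satisfies (A). The equilibrium departure rate is linear:
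$$h^*(t)=1+\vartheta(1-2t)\ \text{ on }\Omega,\qquad\Gamma=\frac{1+\vartheta}{1-\vartheta}.$$

**Theorem 3.2.** *Let $m\ge1$ and $S=S_\vartheta$, with $\log\Gamma\ge4\pi(m-1)$. Then $h^*$ is unstable for every instance of Algorithm 3.2 with at most $m$ evaluations.*

*Proof.* *Eigenvalues.* For an integer $k\ne0$, put
$$\omega_k=\frac{2\pi k}{\log\Gamma},\qquad g=\frac{h^*}{h_0},\qquad X_k=g^{1+i\omega_k}-g\quad\text{on }\Omega.$$
Then $X_k(0)=X_k(1)=0$. So $x_k=X_k'$, extended by zero, is nonzero, bounded and of mean zero. Define

$$\lambda_k=-\frac1{2\vartheta(1+i\omega_k)}=-\frac{1+e^{-i\varphi_k}}{4\vartheta},\qquad\varphi_k=2\arctan\omega_k.\tag{3.13}$$

Differentiation shows that $X_k/h^*-\lambda_kX_k'$ is constant on $\Omega$. That is, $\Pi Bx_k=\lambda_kx_k$.

*Linearization.* Put $M_0=I$. Define $M_j$ by the same convex combination as $y_j$, or, for a projected step, by $M_j=\Pi(M_l-\sum_ia_{ji}BM_i)$. By induction, $M_j=\theta^{(j)}+\mathcal K_j$ with $0\le\theta^{(j)}\le1$ and $\mathcal K_j$ compact.

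All the $y_j$ equal $h^*$ when $u_n=h^*$. Apply Lemma 2.3, Lemma 2.4(i) with $\tau=\sum_ia_{ji}$, and (2.6). By induction, as $u_n\to h^*$,
$$y_j-h^*=(\tilde\theta^{(j)}+\mathcal K_j)(u_n-h^*)+o(\|u_n-h^*\|),$$
where $0\le\tilde\theta^{(j)}\le1$ and $\tilde\theta^{(j)}\to\theta^{(j)}$ in $L^1$.

Moreover, $M_jx_k=R_j(\lambda_k)x_k$. The real polynomials $R_j$ arise from $R_0=1$ by convex combinations and by the rule $R_j=R_l-\lambda\sum_ia_{ji}R_i$. The degree of $R_j$ is at most the number of evaluated indices below $j$. Each projected step satisfies $R_j'(0)=R_l'(0)-\sum_ia_{ji}$. Hence $R=R_\ell$ satisfies

$$\deg R\le m,\qquad R(0)=1,\qquad R'(0)<0.\tag{3.14}$$

Suppose that $|R(\lambda_k)|>1$ for some $k$. Apply Lemma 2.5 to $M_\ell$, with $1<r<|R(\lambda_k)|$, $\nu=1$ and $d_n=u_n-h^*$. Take $u_0=h^*+\epsilon x$, where $x$ is a nonzero real or imaginary part of $x_k$. Then $x\in\operatorname{ran}Q$, and $u_0\in\Lambda$ for small $\epsilon$. The lemma shows that $h^*$ is unstable. It remains to find such a $k$.

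*The polynomial inequality.* Put $p(\zeta)=R(-(1+\zeta)/(4\vartheta))$. By (3.14), we can write
$$p(\zeta)=1+(1+\zeta)s(\zeta),\qquad s(\zeta)=s_0+(1+\zeta)s_1(\zeta),$$
where $s_0>0$ and $s_1$ is a real polynomial of degree at most $m-2$ (zero if $m=1$). For $\zeta=e^{i\varphi}$ we have $\operatorname{Re}\frac\zeta{1+\zeta}=\frac12$, and therefore

$$T(\varphi):=\frac{1-|p(\zeta)|^2}{|1+\zeta|^2}=-s_0-2\operatorname{Re}\big(\zeta s_1(\zeta)\big)-|s(\zeta)|^2.\tag{3.15}$$

Thus $T$ is an even trigonometric polynomial of degree at most $m-1$ with negative mean.

Suppose that $|R(\lambda_k)|\le1$ for all $k\ne0$. By (3.13), $T\ge0$ at every $\varphi_k$, and also at their limit $\pi$. This is impossible for $m=1$, so let $m\ge2$. The largest gap between these nodes is
$$D=2\varphi_1<\frac{8\pi}{\log\Gamma}\le\frac2{m-1}.$$
Each component of $\{T<0\}$ is an arc of length at most $D$, and $T$ vanishes at its endpoints. On such an arc, the Green function representation gives $\int|T|\le\frac{D^2}8\int|T''|$. Summing over the arcs and using Lemma 2.2 twice, we get
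$$\int_{\{T<0\}}|T|\le\frac{D^2(m-1)^2}8\int_{-\pi}^\pi|T|\le\frac12\int_{-\pi}^\pi|T|.$$
Hence $T$ has nonnegative mean, a contradiction. □

**Remark 3.4.** For $m=2$, the weaker condition $\log\Gamma\ge2\pi$ suffices. Indeed, $T$ is then affine in $\cos\varphi$ and $\varphi_1\le\pi/2$. If $T(\varphi_1)\ge0$ and $T(\pi)\ge0$, then its mean $T(\pi/2)$ is nonnegative.

**Remark 3.5.** The eigenvalue obstruction has the right order in $m$, and the constant $2\pi$ in Remark 3.4 is exact for it. Let $m$ be even and $\log\Gamma<2\pi\cot\frac\pi{2m}$, that is, $\varphi_1>\pi/m$. The even trigonometric polynomial
$$U(\varphi)=\Big(\frac{\cos(m\varphi/2)}{\cos\varphi-\cos(\pi/m)}\Big)^2(\cos\varphi_1-\cos\varphi)$$
has degree $m-1$ and is nonnegative for $\varphi_1\le|\varphi|\le\pi$. By Gauss–Chebyshev quadrature, its mean is $\frac2mU(\pi/m)<0$.

Add a small positive constant to $U$ and write the result as $-s_0-2\operatorname{Re}(\zeta s_1(\zeta))$. Then multiply $s_0$ and $s_1$ by a small positive number. Formula (3.15) yields a polynomial $R$ satisfying (3.14) and $|R(\lambda_k)|<1$ for all $k\ne0$. It is realized with at most $m$ evaluations: take $m-1$ steps of (1.2), followed by one projected step from $y_0$ with suitable coefficients. We do not claim that this scheme converges in the nonlinear problem.

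For a given scheme, the ratio needed can be much smaller.

**Corollary 3.2.** *Let $S=S_\vartheta$ with $\Gamma\ge4$. Then $h^*$ is unstable for the extragradient algorithm (1.3), for every $\tau>0$.*

*Proof.* Here $R(\lambda)=1-\tau\lambda+\tau^2\lambda^2$. Put $r=\tau|\lambda_1|$ and $b=-\operatorname{Re}\lambda_1/|\lambda_1|=(1+\omega_1^2)^{-1/2}$. Then $b>1/5$, and
$$|R(\lambda_1)|^2=1+r\big[2b+(4b^2-1)r+2br^2+r^3\big]>1,$$
because $r^3-r>-2/5$. The linearization step in the proof of Theorem 3.2 now applies. □

## 4. APPLICATION TO LINEAR SCHEDULE COSTS

In the most widely used form of the bottleneck model, a unit of early arrival costs $\beta\in(0,1)$ and a unit of late arrival costs $\gamma>0$. Both are measured relative to a unit of queueing time. Thus
$$S(a)=\beta(a^\circ-a)_++\gamma(a-a^\circ)_+,\qquad a^\circ=\frac\gamma{\beta+\gamma}.$$
Assumption (A) holds whenever the rush hour is interior to the horizon. The equilibrium departure rate is first $1/(1-\beta)$ and then $1/(1+\gamma)$, so
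$$\Gamma=\frac{1+\gamma}{1-\beta}.$$

By Theorem 3.1, the unrelaxed self-adaptive Tseng algorithm ($\alpha=1$) is unstable for all $\delta$ and $\tau_0$ as soon as $\Gamma\ge e^{\pi/4}\approx2.19$.

The customary hourly costs of queueing, earliness and lateness are $6.40$, $3.90$ and $15.21$ (see [1]). They give $\Gamma\approx8.64>e^{\pi/2}$. For these data, Algorithm 3.1 is unstable for every choice of $\alpha$, $\delta$ and $\tau_0$. If also $\alpha\le1/3$ and $\tau_0\le\delta/\kappa$, Corollary 3.1 shows that it fails to converge strongly to $h^*$ from a residual set of initial points in $H$.

Outside the range of Corollary 3.1, our conclusion is Lyapunov instability, which does not exclude a later return of an individual run. We have not decided weak convergence of individual runs. Theorem 3.2 also leaves open schemes with memory, with aperiodic coefficients, or with evaluations outside $\Lambda$.
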